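\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WOA}{\mathrm{WOA}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Logarithmic Exposure Frontier in Pay-as-You-Go Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder in a pay-to-bid auction may leave whenever she suspects that the contest is rigged. This paper determines how much she can nevertheless be made to lose. For risk-neutral bidders with independent private values in $[0,1]$, it characterizes the equilibrium outcomes of all dynamic auctions with nonrefundable fees and free exit. Given the allocation rule, it then finds the largest expected payment under any intervention that reweights the states a bidder considers possible. If type $v$ wins with probability $q(v)$ and surely loses on an event of probability $\varepsilon$, her expected payment given that event is at most
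\[
\int_0^v\log\Bigl(1+\frac{q(v)-q(t)}{\varepsilon}\Bigr)\dd t .
\]
One auction attains this logarithmic counterpart of Myerson's payment identity for all bidders and types at once. In symmetric efficient auctions, taking the event to be all losing states gives the war-of-attrition bid. When the operator is dishonest with prior probability $\varepsilon$ and then never delivers, the most he can collect from a fixed set of bidders is $\E[\sum_iV_i]\log(1/\varepsilon)+O(1)$. Making all messages and payments public lowers the coefficient to $\E[\max_iV_i]$. These last two results also hold for correlated private values.
\end{abstract}

\section{Introduction}

A penny auction collects its fees one bid at a time and delivers the object only at the end \citep{Augenblick2016,Hinnosaar2016}. An operator who never intends to deliver can exploit this order of events. \citet{Odahara2026} recounts a 2012 Japanese case in which operators were accused of doing so with automated bids. The customer's defense is to stop paying, and each round that she fails to win gives her more reason to stop. How much can be taken from a bidder who understands all of this, if the rules of the auction may be anything at all?

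\citet{Odahara2026} posed the static version of this question. He measures exposure by a bidder's payment when a high rival report forces her to lose. Among symmetric efficient rules in which a loser's fee depends only on her own bid and the winner pays at least as much, he shows that the silent war of attrition is the most exposed, and that exposure never exceeds the bidder's expected value. He also lets two bidders anticipate a forced loss in four standard formats. That analysis does not model the bidding process or the decision to leave, and it leaves the frontier in other classes open.

This paper finds the frontier over all \emph{pay-as-you-go} auctions, meaning games in which fees are never returned and a bidder can always leave instead of paying more. Timing and disclosure are unrestricted, and neither symmetry nor efficiency is assumed. Suppose bidders are risk neutral with independent private values, and type $v$ wins with probability $q(v)$. Let $A$ be any event of probability $\varepsilon$ on which she loses, such as the event that the operator is dishonest. Her total payment $T$ then satisfies
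\[
\E_v[T]=\int_0^v\bigl(q(v)-q(t)\bigr)\dd t,
\qquad
\E_v[T\mid A]\le\int_0^v\log\Bigl(1+\frac{q(v)-q(t)}{\varepsilon}\Bigr)\dd t .
\]
The identity is due to \citet{Myerson1981}. The inequality is proved here, and it is attained for every implementable allocation rule. It is one case of an exact formula that covers any reweighting of the bidder's states. The formula rests on a characterization of the payments that can be collected from bidders who are free to leave. The only deviation that matters is to imitate another type until a spending limit is reached.

When the auction is symmetric and efficient and $A$ contains every losing state, the bound is the war-of-attrition bid. Odahara's frontier thus reappears, type by type, at one end of a family of frontiers. At the other end, fraud is rare and anticipated, and an otherwise efficient auction can take about $v\log(1/\varepsilon)$ from a victim of value $v$. Free exit therefore does not limit losses to any multiple of value, although without it they could be of order $1/\varepsilon$. Optimizing over allocation rules gives the largest total take, up to an additive term independent of $\varepsilon$. With private communication it is proportional to the sum of the bidders' values. With a public record it is proportional to the highest value.

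Earlier work on dishonest sellers studies particular formats \citep{PorterShoham2005,ByersEtAl2010} or asks which formats remove the incentive to cheat \citep{AkbarpourLi2020,KomoEtAl2024}. \citet{CompteJehiel2007} study quitting rights in mechanism design, and \citet{LuZhang2026} place rents across states under belief disagreement and statewise participation. The closest methods come from dynamic information design \citep{ElySzydlowski2020}. \citet{KohSanguanmoo2022} reduce the problem of retaining an agent to one continuation history and a bound on her residual waiting time, which is the analogue of Theorem~\ref{thm:tail} for a known value. \citet{SaeediEtAl2024} show that a principal often reveals first the state that the agent overweights, as the optimal auction below also does. Logarithms of a prior are familiar from reputation bounds \citep{FudenbergLevine1989,Gossner2011}. The present problem adds screening, since a bidder can both misreport and quit. These joint deviations determine the frontier.

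\section{Pay-as-you-go auctions and the tail bound}

There is one object and there are $n\ge1$ risk-neutral bidders. Their private values $V_i\in[0,1]$ are independent, with distributions $F_i$. A state $\omega$, independent of the values, contains all other randomness, including whether the operator is honest. Further independent random variables may be added to $\omega$ when needed. The operator, together with any shills, follows an arbitrary rule. Bidders know this rule but need not observe $\omega$. A strategy profile and a state determine an allocation $X_i\in\{0,1\}$, with $\sum_iX_i\le1$, and a total payment $T_i$. Bidder $i$ receives $V_iX_i-T_i$.

Call the auction \emph{pay-as-you-go} if payments are nonnegative and bidders can impose spending limits. Formally, for every strategy $\sigma$ of bidder $i$ and every $x\ge0$, she has a strategy $\sigma^x$ such that, in every state and against all rival strategies,
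\begin{equation}
T_i(\sigma^x)\le\min\{T_i(\sigma),x\},
\qquad
X_i(\sigma^x)\ge X_i(\sigma)\one\{T_i(\sigma)\le x\}.
\label{eq:payg}
\end{equation}
This holds in any extensive form in which fees are never returned and a bidder may leave rather than pay the next one. She follows $\sigma$ until it would take her total above $x$. Wars of attrition and penny auctions are examples, provided that a winner may decline any final price.

An equilibrium is a Bayes--Nash equilibrium in which every type in $[0,1]$ best responds. Its \emph{outcome rule} is the measurable map from values and states to $(X_i,T_i)_{i\le n}$. Fix a bidder, drop her index, and write $\Prob_v$ and $\E_v$ for probability and expectation when her value is $v$. Put $q(v)=\E_v[X]$, $p(v)=\E_v[T]$, and $U(v)=vq(v)-p(v)$. A zero spending limit gives $U\ge0$, so $p$ is finite and $U(0)=0$. By the envelope argument of \citet{Myerson1981}, $q$ is nondecreasing, $U(v)=\int_0^vq(t)\dd t$, and
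\begin{equation}
p(v)=\int_0^v\bigl(q(v)-q(t)\bigr)\dd t .
\label{eq:myerson}
\end{equation}
Truncating the integrand defines
\[
K_v(w)=\int_0^v\min\{q(v)-q(t),w\}\dd t=\int_0^w\kappa_v(u)\dd u,
\]
where $\kappa_v(u)$ is the Lebesgue measure of $\{t\in[0,v]:q(v)-q(t)>u\}$. The function $K_v$ is continuous, concave, and nondecreasing, with $K_v(0)=0$ and $K_v(q(v))=p(v)$.

Any outcome rule with nonnegative payments defines a \emph{meter auction}. Bidders report their values privately, and the operator computes each $(X_i,T_i)$ from the reports and the state. Each bidder then watches a private meter rise from zero, pays what it shows, and observes nothing else. If she stays until it stops at $T_i$, she receives $X_i$. If she leaves earlier, she receives nothing, and the other bidders are unaffected. A pure strategy consists of a report and a spending limit in $[0,\infty]$, so this auction is pay-as-you-go.

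\begin{theorem}[Tail bound]\label{thm:tail}
Let values be independent. An outcome rule with nonnegative payments arises in an equilibrium of some pay-as-you-go auction if and only if, for every bidder, $q$ is nondecreasing, Equation~\eqref{eq:myerson} holds, and
\begin{equation}
\E_v\bigl[(T-x)^+\bigr]\le K_v\bigl(\Prob_v(X=1,\ T>x)\bigr)
\qquad\text{for all }v\in[0,1],\ x\ge0 .
\label{eq:tail}
\end{equation}
In that case, reporting truthfully and staying is an equilibrium of its meter auction.
\end{theorem}

\begin{proof}
The first two conditions are necessary, so assume them. Fix $v$ and $x$, and put $w=\Prob_v(X=1,T>x)$ and $R=\E_v[(T-x)^+]$. By~\eqref{eq:payg} and independence, a type $t$ who imitates type $v$ with spending limit $x$ obtains at least
\[
D(t)=t\bigl(q(v)-w\bigr)-p(v)+R .
\]
In the meter auction she obtains exactly $D(t)$. Equation~\eqref{eq:myerson} gives
\[
U(t)-D(t)=\Bigl[tw+\int_t^v\bigl(q(v)-q(s)\bigr)\dd s\Bigr]-R .
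\]
For $t\le v$, the bracket integrates $w$ over $[0,t]$ and $q(v)-q(s)$ over $[t,v]$. It is therefore at least $K_v(w)$. Since $q(v)-q(s)$ is nonincreasing in $s$, equality holds at $t=\kappa_v(w)$. For $t>v$, the bracket is at least $vw\ge K_v(w)$. Hence
\[
\min_{t\in[0,1]}\bigl(U(t)-D(t)\bigr)=K_v(w)-R .
\]
Equilibrium requires the left side to be nonnegative, which is~\eqref{eq:tail}. Conversely, these are all the pure deviations in the meter auction, with $w=R=0$ when $x=\infty$. Under~\eqref{eq:tail}, none is profitable.
\end{proof}

Revenue equivalence fixes the mean payment. Inequality~\eqref{eq:tail} adds that, at each level of spending, the fees still to come must be supported by the chance of winning still to come.

\section{The dynamic exposure frontier}

An \emph{intervention} changes the distribution of rivals' values and of the state while the bidder's strategy stays fixed. It is described by a likelihood ratio $\rho\ge0$, a measurable function of the values and the state with $\E_v[\rho]=1$. It may depend on the bidder's own type. The \emph{exposure} of type $v$ is her expected payment $\E_v[\rho T]$ under the intervention.

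The leading case is a \emph{forced loss}: $\rho=\one_A/\varepsilon$, where $\varepsilon=\Prob_v(A)>0$ and $X=0$ on $A$. Exposure is then $\E_v[T\mid A]$. Both $A$ and $\varepsilon$ may vary with $v$. If $A$ is the event that the operator is dishonest, the bidder anticipates the fraud. If $A=\{V_j>r\}$ in an efficient auction and $v<r$, she faces an unsuspected shill who imitates a rival type drawn from above $r$. This is the experiment of \citet{Odahara2026}, averaged over the imposed type.

For $0<w\le q(v)$, define
\[
m_v(w)=\sup\bigl\{\E_v[\rho\mid B]:\ \Prob_v(B\cap\{X=1\})\ge w\bigr\},
\]
where the event $B$ may use independent randomization. Think of $B$ as the pool of states in which the bidder is still paying. Then $m_v(w)$ is the largest average likelihood ratio of a pool that contains winning probability $w$. It is nonincreasing in $w$.

\begin{lemma}[Nested pools]\label{lem:pools}
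Let $q$ be nondecreasing, and fix $v$. Let the events $B_w$, $0<w\le q(v)$, increase with $w$ and satisfy $\Prob_v(B_w\cap\{X=1\})\ge w$. Then the payment
\begin{equation}
T=\int_0^{q(v)}\kappa_v(w)\frac{\one_{B_w}}{\Prob_v(B_w)}\dd w
\label{eq:pool}
\end{equation}
satisfies \eqref{eq:myerson} and \eqref{eq:tail} at $v$, and its exposure is $\int_0^{q(v)}\kappa_v(w)\E_v[\rho\mid B_w]\dd w$.
\end{lemma}

\begin{proof}
Tonelli's theorem gives the exposure formula and $\E_v[T]=K_v(q(v))$, which is~\eqref{eq:myerson}. In particular $T$ is almost surely finite, and it may be set to zero elsewhere. Let
\[
\tau(y)=\int_y^{q(v)}\frac{\kappa_v(w)}{\Prob_v(B_w)}\dd w,
\qquad
Z=\inf\{w:B_w\text{ occurs}\},
\]
with $Z=q(v)$ if no $B_w$ occurs. Nesting gives $T=\tau(Z)$. If $x\ge\tau(0)$, the left side of~\eqref{eq:tail} vanishes. Otherwise let $y>0$ be the smallest solution of $\tau(y)=x$. Then $\{T>x\}=\{Z<y\}$ contains $B_w$ for every $w<y$, so $\Prob_v(X=1,T>x)\ge y$. Moreover, $(T-x)^+$ is the integral in~\eqref{eq:pool} restricted to $w<y$. Its expectation is $K_v(y)$, which proves~\eqref{eq:tail}.
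\end{proof}

\begin{theorem}[Dynamic exposure frontier]\label{thm:frontier}
Let values be independent. Fix an allocation rule with nondecreasing interim winning probabilities, and fix an intervention for each bidder. Over all equilibria of pay-as-you-go auctions with this allocation rule,
\begin{equation}
\max\E_v[\rho T]=\int_0^v\int_0^{q(v)-q(t)}m_v(w)\dd w\dd t ,
\label{eq:general}
\end{equation}
where the value may be infinite. One meter auction attains the maximum for every bidder and type simultaneously. For a forced loss of probability $\varepsilon$, the maximum is
\begin{equation}
L(v;\varepsilon)=\int_0^v\log\Bigl(1+\frac{q(v)-q(t)}{\varepsilon}\Bigr)\dd t .
\label{eq:log}
\end{equation}
In that case all maximizers for type $v$ have the same joint law of $(T,X,\one_A)$. Almost surely, she pays $L(v;\varepsilon)$ on $A$ and nothing in the other losing states.
\end{theorem}

\begin{proof}
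Fix $v$ and drop the subscript. If $p(v)=0$, then $T=0$ almost surely and the right side of~\eqref{eq:general} is zero. So assume $p(v)>0$. By Tonelli's theorem, that right side equals $\int_0^{q(v)}\kappa(w)m(w)\dd w$.

\emph{Optimal pools.} Rank the winning states by decreasing $\rho$, breaking ties with an independent uniform variable $\xi$. Explicitly, on $\{X=1\}$ let $Y$ be
\[
\Prob(X=1,\rho>c)+\xi\,\Prob(X=1,\rho=c)
\]
evaluated at $c=\rho$. Then $\Prob(X=1,Y\le w)=w$ for $w\le q(v)$. Also $\rho=\rho^*(Y)$ almost surely on $\{X=1\}$, where $\rho^*$ is the nonincreasing rearrangement of $\rho$ on that event. For any $c\ge0$ and any $B$ with $\Prob(B\cap\{X=1\})\ge w$,
\[
\E[(\rho-c)\one_B]\le h_w(c):=\E[(\rho-c)^+]-\int_0^w(c-\rho^*(y))^+\dd y ,
\]
because $(c-\rho^*(y))^+$ is nonnegative and nondecreasing in $y$. Equality holds for $B=\{X=1,Y\le w\}\cup\{\rho>c\}$. The function $h_w$ is Lipschitz, equals one at zero, and has slope at most $-w$. It therefore has a unique root. Taking $c$ to be this root shows that the root is $m(w)$, and that the supremum defining $m(w)$ is attained by
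\begin{equation}
B_w=\{X=1,\ Y\le w\}\cup\{\rho>m(w)\}.
\label{eq:optpool}
\end{equation}
In particular, $m$ depends only on the joint law of $(\rho,X)$.

\emph{Attainment.} Since $m$ is nonincreasing, the events~\eqref{eq:optpool} are nested. Lemma~\ref{lem:pools} gives a payment with exposure $\int\kappa m$. The formulas defining this payment are measurable in $v$. The conditions of Theorem~\ref{thm:tail} apply separately to each bidder and type, so these payments together are implemented by one meter auction.

\emph{Upper bound.} Take any equilibrium with the given allocation rule, and put
\[
S(x)=\Prob(T>x),\qquad g(x)=\Prob(X=1,T>x),\qquad R(x)=\E[(T-x)^+].
\]
The function $R$ is absolutely continuous and falls from $p(v)$ to zero, with $R'=-S$ almost everywhere. Let $K^{-1}(u)=\min\{w:K(w)\ge u\}$ for $0<u\le p(v)$. Whenever $S(x)>0$, the tail bound gives $g(x)\ge K^{-1}(R(x))>0$. The event $\{T>x\}$ is thus admissible in the definition of $m(K^{-1}(R(x)))$. Substituting $u=R(x)$ and then $u=K(w)$ gives
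\begin{align*}
\E[\rho T]&=\int_0^\infty\E[\rho\one\{T>x\}]\dd x
\le\int_{\{S>0\}}S(x)\,m\bigl(K^{-1}(R(x))\bigr)\dd x\\
&=\int_0^{p(v)}m\bigl(K^{-1}(u)\bigr)\dd u
=\int_0^{q(v)}\kappa(w)m(w)\dd w .
\end{align*}

\emph{Forced loss.} Here $h_w(c)=1-(\varepsilon+w)c$ for $c\le1/\varepsilon$. Hence $m(w)=1/(\varepsilon+w)$, which gives~\eqref{eq:log}. For uniqueness, let $a(x)=\Prob(A\cap\{T>x\})$. Since $a\le\varepsilon$ and $S\ge a+g$, wherever $S>0$,
\begin{equation}
\frac{a}{\varepsilon S}\le\frac{a}{\varepsilon(a+g)}\le\frac1{\varepsilon+g}\le\frac1{\varepsilon+K^{-1}(R)} .
\label{eq:chain}
\end{equation}
A maximizer must make all three inequalities bind for almost every such $x$. As $g>0$, this forces $a=\varepsilon$, $S=\varepsilon+g$, and $g=K^{-1}(R)$. Thus $-R'=\varepsilon+K^{-1}(R)$ while $R>0$, and separating variables gives
\[
x=\int_{R(x)}^{p(v)}\frac{\dd u}{\varepsilon+K^{-1}(u)} .
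\]
This determines $R$, which reaches zero at $x=L(v;\varepsilon)$. By right-continuity it determines $a$, $g$, and $S$, and hence the joint law. The identities $a=\varepsilon$ and $S=a+g$ on $[0,L(v;\varepsilon))$ give the last assertion.
\end{proof}

With no intervention, $\rho=m_v=1$ and Equation~\eqref{eq:general} is Myerson's identity. The theorem also covers a dishonest operator who sometimes delivers. If $\rho=\one_A/\varepsilon$ and $\Prob_v(X=1\mid A)=\alpha$, the root of $h_w$ is $1/(\varepsilon+(w-\alpha\varepsilon)^+)$. Its integral over $[0,d]$ is at most $\alpha+\log(1+d/\varepsilon)$. The bidder's net loss therefore satisfies $\E_v[T-vX\mid A]\le L(v;\varepsilon)$ on \emph{every} event of probability $\varepsilon$.

\begin{corollary}[Efficient formats]\label{cor:efficient}
Let $n\ge2$ values be drawn independently from a distribution $F$ with continuous positive density on $[0,1]$, and let $G=F^{n-1}$. Maxima below are over equilibria of pay-as-you-go auctions.
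\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the highest value always wins, then for $v<r<1$ and any rival $j$,
\begin{align*}
\max\E_v[T\mid X=0]&=\beta^{\WOA}(v):=\int_0^v\frac{t}{1-G(t)}\dd G(t),\\
\max\E_v[T\mid V_j>r]&=\int_0^v\log\Bigl(1+\frac{G(v)-G(t)}{1-F(r)}\Bigr)\dd t .
\end{align*}
\item Suppose nobody wins on an event $A$ of probability $\varepsilon\in(0,1)$ that depends only on the state, and the highest value wins otherwise. Then
\[
\max\E_v[T\mid A]=\int_0^v\log\Bigl(1+\frac{1-\varepsilon}{\varepsilon}\bigl(G(v)-G(t)\bigr)\Bigr)\dd t .
\]
The ratio of this maximum to $\log(1/\varepsilon)$ converges to $v$ as $\varepsilon\downarrow0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For continuous $q$, integration by parts gives $L(v;\varepsilon)=\beta_v(v)$, where
\begin{equation}
\beta_v(y)=\int_0^y\frac{t}{\varepsilon+q(v)-q(t)}\dd q(t),\qquad y\le v .
\label{eq:personal}
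\end{equation}
For (a), take $q=G$, with $\varepsilon=1-G(v)$ in~\eqref{eq:personal} and $\varepsilon=1-F(r)$ in~\eqref{eq:log}. For (b), take $q=(1-\varepsilon)G$. After division by $\log(1/\varepsilon)$, the integrand lies in $[0,1]$ and tends to one for each $t<v$. Dominated convergence gives the limit.
\end{proof}

The function $\beta^{\WOA}$ is the equilibrium bid in the silent war of attrition \citep{KrishnaMorgan1997}, and its mean is the frontier of \citet{Odahara2026}. Part (a) reaches that frontier type by type, with free exit in place of his rank-locality and payment-ordering assumptions. The two classes are not nested. The additional two-bidder optimizers that he constructs charge high losers more than $\beta^{\WOA}$, so no pay-as-you-go auction can collect their fees.

The extremal formats in the corollary are explicit. One may rank winning states by $Y=q(v)-q(y)$, where $y$ is the highest rival value. Equation~\eqref{eq:pool} then charges a winner $\beta_v(y)$ and a victim $\beta_v(v)$, and it releases all other losers without charge. A bidder who is asked to pay thus knows that she is either the winner or a victim. When fraud is rare, she stays for a long time before the second explanation becomes likely. In part (b), with two uniform bidders and $\varepsilon=0.01$, the average victim pays
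\[
\frac{\log(1/\varepsilon)}{2(1-\varepsilon)^2}-\frac34-\frac{\varepsilon}{2(1-\varepsilon)}\approx1.59 .
\]
This is more than three times her expected value. Under the same shock, the war of attrition takes less than her expected value \citep[Proposition~A.1]{Odahara2026}.

\section{The operator's frontier}

Now let the allocation rule vary as well. The operator is dishonest on an event $A$ of probability $\varepsilon\in(0,1)$ that depends only on the state. On $A$, no bidder receives the object. His \emph{take} is $\E[\sum_iT_i\mid A]$. Let $\Phi(\varepsilon)$ be its supremum over all pay-as-you-go auctions and equilibria. With independent values, Theorem~\ref{thm:frontier} reduces this problem to the concave program
\begin{equation}
\Phi(\varepsilon)=\sup_{Q}\ \sum_{i=1}^n\int_0^1\int_0^v
\log\Bigl(1+\frac{1-\varepsilon}{\varepsilon}\bigl(Q_i(v)-Q_i(t)\bigr)\Bigr)\dd t\dd F_i(v).
\label{eq:program}
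\end{equation}
Here $Q$ ranges over the feasible nondecreasing interim allocation rules of the honest operator.

The meter auction can tell every victim privately that she is still in the running. An \emph{open} auction rules this out. It proceeds in rounds $k=1,2,\ldots$. In each round the operator makes an announcement, which includes any shill bids. The $n$ bidders then choose messages and nonnegative payments, and a zero payment is always allowed. All announcements, messages, and payments enter a record that every bidder observes. The operator's actions depend only on the record and on a private variable $\omega_0$, which determines $A$ and is independent of the bidders' values and randomization. Let $\Phi^{\mathrm{open}}(\varepsilon)$ be the supremum of the take over open auctions and their equilibria.

\begin{theorem}[Private and open auctions]\label{thm:open}
Let the private values have any joint distribution on $[0,1]^n$. Put $\mu=\frac1n\sum_i\E[V_i]$ and $H=\E[\max_iV_i]$.
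\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $n\varepsilon\le1$, then
\[
\Bigl|\frac{\Phi(\varepsilon)}{n}-\mu\log\frac1{n\varepsilon}\Bigr|\le1 .
\]
\item For every $\varepsilon\in(0,1)$,
\[
H\log\frac1\varepsilon-1\le\Phi^{\mathrm{open}}(\varepsilon)\le H\log\frac1\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} Type zero pays nothing, so assume $\mu>0$ and consider $v>0$. A bidder can add a spending limit to her own strategy whatever her beliefs about her rivals. In the notation of the proof of Theorem~\ref{thm:frontier}, this gives $R(x)\le vg(x)$. The first two inequalities in~\eqref{eq:chain} then give $a/\varepsilon\le S/(\varepsilon+R/v)$. Integrating over $x$,
\[
\E_v[T\mid A]\le\int_0^{p(v)}\frac{\dd u}{\varepsilon+u/v}\le v\log\Bigl(1+\frac{q(v)}\varepsilon\Bigr).
\]
Sum over bidders and apply Jensen's inequality with weights $V_i/(n\mu)$. Since $\sum_i\E[V_iX_i]\le1$ and $n\varepsilon\le1$,
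\[
\frac{\Phi(\varepsilon)}n\le\mu\log\Bigl(1+\frac1{n\mu\varepsilon}\Bigr)
\le\mu\log\frac1{n\varepsilon}+\mu\log\Bigl(1+\frac1\mu\Bigr)
\le\mu\log\frac1{n\varepsilon}+1 .
\]

\emph{Lower bounds.} For $c\in(0,1]$ and $v\in[0,1]$,
\begin{equation}
\int_0^v\log\Bigl(1+\frac{(1-\varepsilon)cs}{\varepsilon}\Bigr)\dd s
\ge\int_0^v\log\frac{cs}{\varepsilon}\dd s
\ge v\log\frac c\varepsilon-1 .
\label{eq:linear}
\end{equation}
For (a), let the honest operator select one bidder uniformly and give her the object with probability equal to her report. Then $q(t)=(1-\varepsilon)t/n$. Each bidder's extremal meter depends only on her own report and the state, so correlation does not affect her incentives. Equations~\eqref{eq:log} and~\eqref{eq:linear} with $c=1/n$ give the bound.

For (b), collect reports simultaneously and publish them. Select the highest, breaking ties by index. The honest operator gives that bidder the object with probability equal to her report. For each fixed profile of rival reports, a bidder faces the nondecreasing rule
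\[
q(t)=(1-\varepsilon)\,t\,\one\{\text{report }t\text{ is selected}\}.
\]
Charge her by the one-bidder meter for this rule, in the finite-installment form of Proposition~\ref{prop:finite}. Only the selected bidder pays, so announcing her installments publicly tells her nothing beyond her own meter. Reporting truthfully and staying is optimal against every profile of rival reports. For the selected bidder, $q(v)-q(t)\ge(1-\varepsilon)(v-t)$. Let the number of installments grow. Fatou's lemma and~\eqref{eq:linear} with $c=1$ give the bound.

\emph{Upper bound in (b).} Let $\mathcal F_k$ be generated by the record just after the $k$th announcement. Given $\mathcal F_k$, the variable $\omega_0$ is independent of the bidders' values and randomization. This follows by induction. Given the earlier record, each new entry is a function of only one of these two blocks, and conditioning on such a function preserves their independence.

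Let $M=\max_iV_i$, and let $\Delta_k$ be the total paid in round $k$. Define
\[
\pi_k=\Prob(A\mid\mathcal F_k),\quad
M_k=\E[M\mid\mathcal F_k],\quad
D_k=\E[\Delta_k\mid\mathcal F_k],\quad
R_k=\E\Bigl[\sum_{j\ge k}\Delta_j\Bigm|\mathcal F_k\Bigr].
\]
Conditional independence has two consequences. First, $\E[\Delta_k\one_A\mid\mathcal F_k]=\pi_kD_k$. Second, $b_k:=\pi_kM_k$ equals $\E[M\one_A\mid\mathcal F_k]$ and is therefore a martingale. Each bidder can stop paying from round $k$ onward on any event in $\mathcal F_k$. Summing the resulting incentive constraints gives
\[
R_k\le\E\Bigl[\sum_iV_iX_i\Bigm|\mathcal F_k\Bigr]\le\E[M\one_{A^c}\mid\mathcal F_k]=M_k-b_k .
\]
Let $\Psi(b,R)=b\log(1+R/b)$, with $\Psi(0,R)=0$. This function is continuous and concave on $[0,\infty)^2$, nondecreasing in $R$, and satisfies $0\le\Psi\le R$. Since $\E[R_{k+1}\mid\mathcal F_k]=R_k-D_k$, Jensen's inequality and concavity in $R$ yield
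\begin{align*}
\Psi(b_k,R_k)-\E[\Psi(b_{k+1},R_{k+1})\mid\mathcal F_k]
&\ge\Psi(b_k,R_k)-\Psi(b_k,R_k-D_k)\\
&\ge\frac{b_kD_k}{b_k+R_k}\ge\pi_kD_k .
\end{align*}
If $b_k+R_k=0$, then $D_k=0$ and the fraction is read as zero. Taking expectations and summing over $k$,
\[
\varepsilon\,\E\Bigl[\sum_iT_i\Bigm|A\Bigr]\le\E[\Psi(b_1,R_1)]
\le\Psi\bigl(\varepsilon H,(1-\varepsilon)H\bigr)=\varepsilon H\log\frac1\varepsilon .\qedhere
\]
\end{proof}

Neither leading coefficient involves virtual values. Information rents limit the average payment, but for a fixed set of bidders they reduce the largest take by only a bounded amount. Appendix~\ref{app:uniform} computes the constant term of $\Phi$ for at least four independent uniform bidders.

\section{Implications}

The right to leave changes worst-case exposure from order $1/\varepsilon$ to order $\log(1/\varepsilon)$. This protection depends on fees being final. Appendix~\ref{app:exit} shows that a refund promise which a dishonest operator can break restores the larger order. Finite installments, on the other hand, suffice to approach the frontier, and the operator can approach it while leaving victims an innocent explanation of what they saw (Appendix~\ref{app:finite}).

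An audit of honest outcomes need not reveal the risk. When run honestly, the extremal format in Corollary~\ref{cor:efficient}(b) allocates efficiently and charges only the winner. It is exposed because the winner pays before she knows that delivery is certain.

A public record gives a guarantee that holds for every equilibrium and every number of bidders. Suppose the operator decides before bidding whether to cheat, without information about the values, and cheats only if his take covers an expected penalty $C>0$. By Theorem~\ref{thm:open}(b), the equilibrium probability of fraud in an open auction is then at most $e^{-C/H}$.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Technical Appendix}
\end{center}
\section{Additional results}

\subsection{Finite installments and innocent explanations}\label{app:finite}

\begin{proposition}[Finite installments]\label{prop:finite}
In the setting of Theorem~\ref{thm:frontier}, for each $k$ the allocation rule can be implemented by a pay-as-you-go auction that asks each bidder for at most $k$ lump-sum installments. These auctions can be chosen so that every type's exposure converges to~\eqref{eq:general} as $k\to\infty$.
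\end{proposition}

\begin{proof}
Let $w_k$ denote $w$ rounded up to a multiple of $q(v)/k$. The events $B_{w_k}$ from~\eqref{eq:optpool} satisfy the hypotheses of Lemma~\ref{lem:pools}. For each report, the resulting payment takes at most $k$ positive values. Request their successive differences one at a time, and treat any shortfall as leaving. This only removes stopping points from the meter auction, so the equilibrium survives. Exposure is $\int\kappa_v(w)m_v(w_k)\dd w$. Since $m_v$ is monotone, $m_v(w_k)\to m_v(w)$ almost everywhere. Fatou's lemma and the upper bound of Theorem~\ref{thm:frontier} give convergence.
\end{proof}

In the extremal format for anticipated fraud, a victim who pays and then loses learns that the operator was dishonest. A small change removes this evidence. Let the honest operator treat each loser as a victim with independent probability $\delta>0$. Apply Theorem~\ref{thm:frontier} to this enlarged forced-loss event, whose probability is at most $\varepsilon+\delta$. The payment is constant on that event, so a true victim pays at least $L(v;\varepsilon+\delta)$. This tends to $L(v;\varepsilon)$ as $\delta\downarrow0$. For any type who loses with positive probability under honest operation, what a victim observes now also has positive probability under honest operation. It thus has an innocent explanation, as required by \citet{AkbarpourLi2020}.

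\subsection{Why exit and final fees matter}\label{app:exit}

Keep nonnegative payments and interim participation, but drop~\eqref{eq:payg}. For a forced loss, the rule
\[
T=\frac{p(v)}{\varepsilon}\one_A
\]
has the interim payment~\eqref{eq:myerson}, so truthful reporting is optimal and participation is voluntary. Its exposure is $p(v)/\varepsilon$. No nonnegative payment with mean $p(v)$ has more.

When $A$ is the event that the operator is dishonest, this rule needs no enforceable debts. The bidder deposits $p(v)/\varepsilon$, and the honest operator returns the deposit in full. Condition~\eqref{eq:payg} fails because she cannot cap her loss on $A$ without giving up wins for which her net payment is zero.

\subsection{The constant term under uniform values}\label{app:uniform}

\begin{proposition}[Uniform values]\label{prop:uniform}
For a fixed number $n\ge4$ of bidders with independent uniform values,
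\[
\Phi(\varepsilon)=\frac n2\log\frac1{n\varepsilon}-\frac n4+o(1)\qquad\text{as }\varepsilon\downarrow0 .
\]
The expansion is attained by the honest interim allocation $Q_i=(4/n)Q^*$, where $Q^*$ is the quantile function of the density $\frac2\pi\sqrt{(1-y)/y}$ on $(0,1)$. This is a rescaled Marchenko--Pastur law.
\end{proposition}

\begin{proof}
For $\eta\ge0$, write $I_\eta(\nu)=\iint\log(\eta+|y-z|)\,\nu(\mathrm dy)\nu(\mathrm dz)$. Let $\nu_i$ be the law of $Q_i(V_i)$ and $c_i$ its mean. Feasibility gives $\sum_ic_i\le1$. Because $s\le\varepsilon+(1-\varepsilon)s\le\varepsilon+s$ on $[0,1]$, bidder $i$'s term in~\eqref{eq:program} lies between
\[
\tfrac12\bigl[\log(1/\varepsilon)+I_0(\nu_i)\bigr]
\quad\text{and}\quad
\tfrac12\bigl[\log(1/\varepsilon)+I_\varepsilon(\nu_i)\bigr].
\]

Among probability measures on the line with second moment $c$, the maximum of $I_0$ is $\frac12\log c-\frac14$, and it is attained by the semicircle law of radius $2\sqrt c$ \citep[Chapter~5]{HiaiPetz2000}. If $y\sim\nu_i$, then $\pm\sqrt y$ with a fair random sign has second moment $c_i$. Its value of $I_0$ is $I_0(\nu_i)/2$, since $|y-z|=|\sqrt y-\sqrt z|(\sqrt y+\sqrt z)$. Hence $I_0(\nu_i)\le\log c_i-\frac12$, and concavity of the logarithm gives
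\begin{equation}
\sum_iI_0(\nu_i)\le-n\log n-\frac n2 .
\label{eq:energy}
\end{equation}
Equality holds for $Q_i=(4/n)Q^*$, whose law is that of a squared semicircle variable with second moment $1/n$.

For the upper bound, take any sequence $\varepsilon\downarrow0$ and any feasible rules along it. Pass to a subsequence on which the measures $\nu_i$ converge weakly. The limiting means sum to at most one, so the limits satisfy~\eqref{eq:energy}. For fixed $\eta>0$, the functional $I_\eta$ is weakly continuous on laws on $[0,1]$, and eventually $I_\varepsilon\le I_\eta$. Letting $\eta\downarrow0$ and using monotone convergence bounds $\limsup\sum_iI_\varepsilon(\nu_i)$ by the right side of~\eqref{eq:energy}.

It remains to check feasibility. By \citet{Border1991}, a nondecreasing $Q:[0,1]\to[0,1]$ is a symmetric interim allocation for four independent uniform bidders if and only if $\int_v^1Q(u)\dd u\le\int_v^1u^3\dd u$ for all $v$. The laws with quantile functions $Q^*(u)$ and $u^3$ both have mean $1/4$. The ratio of their densities is proportional to $y^{1/6}(1-y)^{1/2}$, which is single-peaked and vanishes at both ends. Their distribution functions therefore cross once, and $Q^*(u)-u^3$ is first positive and then negative. Its total integral is zero, so Border's inequalities hold. For $n>4$, select four bidders uniformly at random and apply this allocation to them.
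\end{proof}

\end{document}
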